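# THE LIMITS OF REWEIGHTING IN CONSTRAINED NADARAYA–WATSON REGRESSION: ERROR FLOORS AND COLLAPSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Racine, Parmeter & Du (2009) impose derivative constraints on a multivariate kernel regression by reweighting the responses. We ask how accurate such a fit can be when the weights are arbitrary real numbers, chosen with knowledge of the regression function. We consider the Nadaraya–Watson estimator with a random design in $r\ge2$ dimensions, a polynomially decreasing bandwidth $h$, the radial kernel $(1-|x|^2)_+^m$, and sign constraints of order $2\le d\le m$ imposed throughout a box. The answer is governed by
$$\theta_n=h^{1-d}(nh^r)^{-\frac12-\frac{2(m-d)+1}{2r}}.$$
If $\theta_n\to\infty$, uniformly bounded fits whose pure $d$th partial derivatives have fixed signs are asymptotically constant inside the box. If $\theta_n\to0$ and one of these constraints binds on a ball where the regression function is not constant, the $L^2$ error is at least $\theta_nn^{-o(1)}$. Both statements are sharp when $r\ge2(m-d)+1$ and the design density and regression function are smooth. For example, take a smooth design density, the radial biweight kernel, $r\ge3$ and the usual bandwidth. The best concave fit to a smooth, concave, constant-returns production function then has error $h^{1+2/r+o(1)}$, against $h^2$ for the unconstrained fit.

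JEL Classification: C13, C14.

*Key words and phrases.* Shape restrictions, Tilting, Feasibility, Lower bounds.

## 1. Introduction and Overview

Reweighting is an attractive way to impose shape restrictions on a kernel estimator, because the practitioner keeps the original kernel and bandwidth. Hall & Huang (2001) introduced the device for univariate monotone regression. Racine, Parmeter & Du (2009), hereafter RPD, extended it to several regressors, several constraints and derivatives of any order. A revised version appeared as Du, Parmeter & Racine (2013); our references to numbered statements are to the 2009 paper.

RPD allow negative weights in order to enlarge the set of attainable surfaces. Their Theorem 2.1 gives conditions under which feasible weights exist. Their Theorem 2.2 compares the constrained and unconstrained estimators when the constraint is slack, or binds only on a hyperplane.

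It is natural to hope that these results extend to every consistent system of inequalities, and to constraints that bind on an open set. One might also expect that any remaining loss could be removed by a better rule for selecting the weights. After all, there are $n$ free weights, and only about $h^{-r}$ kernel windows to be shaped.

We show that both hopes fail for the Nadaraya–Watson estimator. With a radial polynomial kernel, a reweighted fit cannot follow a sloping plane without carrying ripples at the scale of the spacing between design points. We determine the size of the ripples that no choice of weights can remove. A sign constraint must either absorb them, at the price of extra curvature, or suppress them by flattening the fit. Since the lower bounds hold for all weights at once, they cover every distance measure, and also data sharpening of the responses in the sense of Braun & Hall (2001).

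Related work falls into three groups.

(i) *Shape preservation.* With one regressor and a log-concave kernel, the Nadaraya–Watson smoother maps monotone responses to a monotone curve (Mukerjee (1988), Pinelis (2020)). Feasible fits are then plentiful. Projection methods (Mammen, Marron, Turlach & Wand (2001)) and shape-constrained local least squares (Yagi, Chen, Johnson & Kuosmanen (2020)) are not confined to reweighted fits, and our bounds do not apply to them.

(ii) *Approximation by translates.* On a lattice, the approximation power of the translates of a kernel is limited by its Fourier transform; see de Boor, DeVore & Ron (1994). That theory relies on periodicity, which a random design lacks.

(iii) *Discrepancy and ridge functions.* Exponents of the form $\frac12+\frac{2j+1}{2r}$ occur in the discrepancy of balls (Beck (1987), with $j=0$) and in approximation by shallow networks (Siegel & Xu (2024)). We need a lower bound with a single radius, a fixed smooth target, unrestricted signed coefficients and only $L^1$ control of a derivative. We know of no earlier bound of this kind.

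The main step constructs a test function that nearly annihilates every translate of the kernel centred at a design point. It is built by successive corrections, each using fresh randomness, an idea borrowed from the golfing scheme of Gross (2011). Here the fresh randomness comes from revealing the same design points at finer and finer resolution. The matching upper bound uses the randomized quadrature of Bakhvalov (1959).

Section 2 states the results, Section 3 applies them at the conventional bandwidth, and Section 4 concludes. Appendix A proves the lower bounds, Appendix B constructs weights that attain them, and Appendix C treats product kernels.

## 2. The Reweighted Fits and their Theoretical Limits

**2.1. The Estimator.** Let $\{Y_i,X_i\}_{i=1}^n$ be the sample and $g(x)=E(Y|X=x)$. The reweighted Nadaraya–Watson estimator is
$$\hat g(x|p)=\frac{\sum_{i=1}^n c_iK((x-X_i)/h)}{\sum_{i=1}^nK((x-X_i)/h)},\qquad c_i=np_iY_i. \tag{1}$$
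RPD select the feasible $p$ with $\sum_ip_i=1$ that is closest to the uniform weights. We study the whole linear space $\mathcal N_n$ of functions of the form (1) with $c\in\mathbb R^n$, and call its elements *fits*. This space contains the constants and does not depend on the responses.

A constraint has the form $P(\partial)\hat g\ge0$ on a box $\mathcal J$, where $P$ is a real polynomial. It is understood in the sense of distributions, which under Assumption 2.1 means almost everywhere. We call a function *axially constrained of order $d$* if each of $\partial_1^d,\dots,\partial_r^d$ applied to it has one sign on $\mathcal J$. Concave and convex functions are axially constrained of order 2, and these are the restrictions imposed in Section 3.3 of RPD. We write $\|\cdot\|$ for the norm of $L^2(\mathcal J)$.

**2.2. Theoretical Properties.** The lower bounds require no assumption on the regression errors.

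**Assumption 2.1.**

*(i) The $X_i$ are independent draws from a density $f$ on a box $\mathcal I\subset\mathbb R^r$, and $f$ is bounded and bounded away from zero there. The closed, nondegenerate box $\mathcal J$ lies in the interior of $\mathcal I$.*

*(ii) The bandwidth satisfies $h\asymp n^{-b}$ for some $0<b<1/r$.*

*(iii) $r\ge2$ and $K(x)\propto(1-|x|^2)_+^m$, where $m$ and the constraint order $d$ are integers with $2\le d\le m$.*

These kernels include the radial biweight ($m=2$) and triweight ($m=3$). All of them meet the kernel condition in Assumption 2.1 of RPD. Put
$$k=nh^r,\qquad \alpha=\frac12+\frac{2(m-d)+1}{2r},\qquad \theta_n=h^{1-d}k^{-\alpha}. \tag{2}$$
Up to constants, $\theta_n$ is a power of $n$.

**Theorem 2.1.** *Suppose Assumption 2.1 holds, $g\in C^d(\mathcal I)$ and $\epsilon>0$. Each of the following holds with probability $1-O(n^{-2})$.*

*(i) Let $P\neq0$ be homogeneous of degree $d$, and let $P(\partial)g=0$ on an open ball in $\mathcal J$ on which $g$ is not constant. Then every fit with $P(\partial)\hat g\ge0$ on $\mathcal J$ satisfies*
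$$\|\hat g-g\|\ge n^{-\epsilon}\min(\theta_n,h).$$

*(ii) If the hypothesis on $g$ in (i) holds with $P(\partial)=\partial_j^d$ for some $j$, then every fit that is axially constrained of order $d$ satisfies*
$$\|\hat g-g\|\ge n^{-\epsilon}\min(\theta_n,1).$$

*(iii) Let $d=2$, $\theta_n/h^2\to\infty$ and $\mathcal J\subset(0,\infty)^r$, and let $g$ be positive and homogeneous of degree one. Then every fit that is concave on $\mathcal J$ satisfies the bound in (i).*

When $\theta_n\to\infty$, the difficulty no longer depends on whether the constraints bind.

**Theorem 2.2.** *Suppose Assumption 2.1 holds and $\theta_n\to\infty$. Fix $A>0$ and a closed box $\mathcal J'$ in the interior of $\mathcal J$. With probability $1-O(n^{-2})$, every fit that is axially constrained of order $d$ satisfies*
$$\sup_{\mathcal J'}\hat g-\inf_{\mathcal J'}\hat g\le n^{-A}\|\hat g\|. \tag{3}$$

In this regime no feasible weights consistently estimate a continuous $g$ that is not constant on $\mathcal J$. The next result shows that the threshold and the rate $\theta_n$ are the right ones.

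**Theorem 2.3.** *Suppose Assumption 2.1 holds, $r\ge2(m-d)+1$, $f,g\in C^\infty(\mathcal I)$, $\Pr(Y_i=0)=0$ and $\theta_n\to0$. Let $\mathcal P$ be a family of polynomials of degree at most $d$ with uniformly bounded coefficients. Suppose there is $g_0\in C^\infty(\mathcal I)$ such that $P(\partial)g\ge0$ and $P(\partial)g_0\ge1$ on $\mathcal J$ for all $P\in\mathcal P$.*

*Then for each $\epsilon>0$, with probability $1-O(n^{-2})$, there are weights summing to one for which $P(\partial)\hat g(\cdot|p)\ge0$ on $\mathcal J$ for all $P\in\mathcal P$, and*
$$\sup_{\mathcal J}|\hat g(\cdot|p)-g|\le n^\epsilon\theta_n.$$

The weights in Theorem 2.3 depend on $f$ and $g$. Their role is to show that the lower bounds cannot be raised.

Product kernels also collapse, by a much simpler argument. We do not claim that the following threshold is sharp.

**Theorem 2.4.** *Suppose Assumption 2.1(i)–(ii) holds, $r\ge1$, and $K(x)\propto\prod_j(1-x_j^2)_+^m$ for an integer $m\ge1$. If $hk^{m-1}\to0$, the conclusion of Theorem 2.2 holds with $d=2$.*

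For the product Epanechnikov kernel ($m=1$), this applies at every bandwidth allowed by Assumption 2.1(ii).

## 3. Illustrations at the Conventional Bandwidth

We now take $h\asymp n^{-1/(r+4)}$, as RPD do, with a radial kernel and smooth $f$ and $g$. We take the errors to be independent of the design, i.i.d. and continuously distributed with finite variance. The unconstrained estimator then has error $O_p(h^2)$, whereas
$$\theta_n\asymp h^{\,3-d+(4(m-d)+2)/r}.$$
Let $e_n$ be the infimum of $\|\hat g(\cdot|p)-g\|$ over all feasible weights.

**3.1. Concavity under Constant Returns to Scale.** Let $\mathcal I\subset(0,\infty)^r$, and let $g$ be positive, concave and homogeneous of degree one, such as a constant-returns Cobb–Douglas function in levels. Impose concavity. If $r>4m-6$, then Theorem 2.1(iii), together with Theorem 2.3 for $g_0=-|x|^2$, gives
$$e_n=h^{1+(4m-6)/r+o_p(1)}. \tag{4}$$
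For the biweight kernel this is slower than $h^2$ as soon as there are three regressors. With five regressors the rate falls from $n^{-10/45}$ to $n^{-7/45}$.

The $L^2(\mathcal J)$ projection of the unconstrained estimator onto the concave functions still has error $O_p(h^2)$. The loss in (4) is therefore due to the form (1).

**3.2. Supermodularity.** Impose $\partial_1\partial_2\hat g\ge0$, and let $g$ be additive and not constant on $\mathcal J$. Theorem 2.1(i), together with Theorem 2.3 for $g_0=x_1x_2$, again gives (4) when $r>4m-6$.

**3.3. Higher Derivatives.** Impose $\partial_j^3\hat g\ge0$ for all $j$, and let $g$ be a nonconstant quadratic. If $m\ge3$ and $r\ge2m-5$, Theorems 2.1(ii) and 2.3 give $e_n=h^{(4m-10)/r+o_p(1)}$.

Next impose $\partial_j^4\hat g\ge0$ for all $j$, with $m\ge4$ and $r>4m-14$. Then $\theta_n\to\infty$. The function $g(x)=2x_1+\sum_je^{x_j}$ satisfies these constraints strictly, yet by Theorem 2.2 no feasible weights estimate it consistently. Hence Theorem 2.2(i) of RPD does not hold for this system, and no change of distance measure repairs it.

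Finally, add the constraints $\partial_1\hat g\ge1$ and $|\hat g|\le C$, with $C>\sup_{\mathcal J}|g|$. The true function satisfies the enlarged system strictly. By (3), with probability tending to one, no weights satisfy it at all.

## 4. Concluding Remarks

The accuracy of a constrained Nadaraya–Watson fit can be limited by the space of fits itself, before any criterion for the weights is chosen. For radial polynomial kernels with $r\ge2(m-d)+1$ and smooth $f$ and $g$, we have located this limit up to factors $n^{o(1)}$.

Our results concern constraints imposed throughout a box, as in the theory of RPD. They do not cover constraints imposed at finitely many points, Gaussian kernels, or local polynomials of positive degree. Sharp thresholds for product kernels, and for radial kernels with $r<2(m-d)+1$, are not determined here.

## Appendix A. Proofs of the Lower Bounds

We first establish four lemmas. Lemma A.1 inverts the kernel up to an error that spreads over a sphere. Lemma A.2 uses this inverse to construct the test function. Lemma A.3 deduces a local inequality valid for all fits, and Lemma A.4 combines it with the axial constraints.

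Write $U\prec V$ if $\Pr(|U|>n^{\epsilon}V)=O(n^{-A})$ for all $\epsilon,A>0$. An event holds *with overwhelming probability* if its complement has probability $O(n^{-A})$ for all $A$. We use the bounded differences inequality of McDiarmid (1989): if changing the $j$th of some independent variables changes $U$ by at most $b_j$, then
$$\Pr(|U-EU|>t)\le2\exp\Big(-2t^2\big/\sum_j b_j^2\Big).$$

Put
$$K=(1-|x|^2)_+^m,\qquad K_+=(1-|x|^2)_+^{m+1},\qquad\beta=m+\tfrac{r+1}2,\qquad\delta=k^{-1/r}.$$
Then $\beta-d=r\alpha$ and $k^{-\alpha}=\delta^{\beta-d}$.

Working in *bandwidth units* means dividing all lengths by $h$. In these units let $f_n=k^{-1}\sum_iK(\cdot-X_i)$. With overwhelming probability, every ball of a given fixed radius inside $\mathcal I/h$ contains $\asymp k$ design points. Near $\mathcal J/h$, the function $f_n$ is then bounded away from zero, and its derivatives of order at most $m$ are bounded.

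Let $\mathcal F$ denote the Fourier transform. A *wave of order $s$* is a compactly supported distribution $T$ such that, for some $a\in\{1,2\}$ and all large $|\omega|$,
$$\mathcal FT(\omega)=\sigma_+(\omega)e^{ia|\omega|}+\sigma_-(\omega)e^{-ia|\omega|},\qquad|\partial^\nu\sigma_\pm(\omega)|\le C_\nu|\omega|^{s-|\nu|}\ \text{ for all }\nu.$$
If $T$ is a wave of order $s$, then $\partial^\nu T$ is a wave of order $s+|\nu|$.

**Lemma A.1.** *(i) Let $T$ be a wave of order $s\ge0$, and let $N$ be an integer with $2N>s+(r+1)/2$. Suppose $w$ is supported in $B(y,\rho)$, where $\rho\le1$, and $\|\partial^\nu w\|_\infty\le\rho^{-|\nu|}$ for $|\nu|\le2N$. Then*
$$|T*w(x)|\le C\rho^{(r-1)/2-s}\big(1+\big||x-y|-a\big|/\rho\big)^{-1}.$$

*(ii) There are real waves $S$ and $S_+$, of orders $\beta$ and $\beta+1$, such that*
$$W=K*S-\delta_0,\qquad W_+=K_+*S_+-\delta_0,\qquad K*S_+,\qquad K_+*S$$
*are waves of orders $0,0,1,-1$ respectively. Here $\delta_0$ is the Dirac mass.*

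*Proof of Lemma A.1.* (i) Split $T$ smoothly into pieces $T_\lambda$ at frequencies $\lambda=1,2,4,\dots$. Stationary phase on the sphere and integration by parts in the radius (Stein (1993, Chapter VIII)) give the standard bound
$$|T_\lambda(x)|\le C_A\lambda^{s+(r+1)/2}\big(1+\lambda\big||x|-a\big|\big)^{-A}\quad\text{for all }A. \tag{A1}$$
Take $A=1$. For $\lambda\le1/\rho$ we obtain
$$|T_\lambda*w(x)|\le C\rho^r\lambda^{s+(r+1)/2}(\lambda\rho)^{-1}\big(1+\big||x-y|-a\big|/\rho\big)^{-1}.$$
For $\lambda>1/\rho$, write $T_\lambda*w=(\Delta^{-N}T_\lambda)*\Delta^Nw$. This gives the same bound with $(\lambda\rho)^{-2N}$ in place of $(\lambda\rho)^{-1}$. Summing the two geometric series proves (i).

(ii) Let $\kappa=m+r/2$ and $t=|\omega|$, and let $J_\kappa$ and $N_\kappa$ be the Bessel functions of the first and second kind. Up to nonzero constants,
$$\mathcal FK=t^{-\kappa}J_\kappa(t),\qquad\mathcal FK_+=t^{-\kappa-1}J_{\kappa+1}(t).$$
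The Hankel function $H_\kappa=J_\kappa+iN_\kappa$ equals $e^{it}$ times a function whose $j$th derivative is $O(t^{-1/2-j})$ as $t\to\infty$. Moreover $J_{\kappa+1}N_\kappa-J_\kappa N_{\kappa+1}=2/(\pi t)$; see Watson (1944, Chapters III and VII). Hence
$$2J_\kappa N_\kappa=\operatorname{Im}H_\kappa^2,\qquad 2J_\kappa N_{\kappa+1}=\operatorname{Im}(H_\kappa H_{\kappa+1})-\frac2{\pi t},$$
$$2J_{\kappa+1}N_{\kappa+1}=\operatorname{Im}H_{\kappa+1}^2,\qquad 2J_{\kappa+1}N_\kappa=\operatorname{Im}(H_\kappa H_{\kappa+1})+\frac2{\pi t}.$$
Take $\mathcal FS$ and $\mathcal FS_+$ to be suitable constant multiples of $t^{\kappa+1}N_{\kappa+1}(t)$ and $t^{\kappa+2}N_\kappa(t)$, cut off smoothly near $t=0$. The four products then have the required form.

The bound (A1) does not use compact support. It shows that $S$ and $S_+$ agree with Schwartz functions outside $B(0,3/2)$. Multiplying them by a cutoff therefore makes them compactly supported, and changes their transforms only by Schwartz functions. □

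Now fix a homogeneous $P\ne0$ of degree $d$. Put $M=\lceil\beta\rceil$, $Q=P^M$ and $D=dM$. For a fixed $\eta>0$, put
$$q=n^{-\eta},\qquad\tau=q^{D+M+2},\qquad\rho=\tau^2\delta.$$

**Lemma A.2.** *Work in bandwidth units, with the origin at a point of $\mathcal J$. Fix a unit vector $e$ and an integer $L\ge2$. There are a constant $R_1$ and, on an enlarged probability space, a random $\Phi\in C_c^\infty(B(0,R_1))$ such that, with $\psi=Q(\partial)\Phi$,*

*(a) $\|\partial^\nu\Phi\|_\infty\prec\rho^{D-\beta-|\nu|}$ for $|\nu|\le D$;*

*(b) $\max_i|K*\psi(X_i)|\prec q^L$;*

*(c) $\max_i|\nabla K_+*\psi(X_i)-s_ie|\prec q$, where $s_i\in\{0,1\}$, and $s_i=1$ whenever $|X_i|\le1$.*

*The bounds are uniform in the origin, and in $P$ ranging over a compact set of nonzero homogeneous polynomials of degree $d$.*

*Proof of Lemma A.2.* **Step 1: revealing the design gradually.** By rejection sampling we may assume that, with overwhelming probability, the $X_i$ are among $O(n)$ independent uniform points $U_j$ of the rescaled box. Regard this box as a torus. All functions to which we apply $T*$ below are supported in a fixed ball, far from its faces.

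Put $\rho_l=\rho q^l$. We generate $U_j=Z_j^L$ by taking the $Z_j^0$ independent and uniform, and setting
$$Z_j^l=Z_j^{l-1}+\rho_{l-1}\xi_j^l,\qquad1\le l\le L.$$
The $\xi_j^l$ are independent, with a fixed smooth density supported in $B(0,1/4)$. Let $\mathcal G_l$ be generated by all $Z_j^0,\dots,Z_j^l$. For large $n$ we have $|U_j-Z_j^l|\le\rho_l/3$.

Let $\Lambda$ be the largest number of points $Z_j^0$ in a ball of radius $\delta$. It is at most the maximum of $O(n)$ binomial variables with bounded means. Thus $E\,C^\Lambda=O(n)$ for every constant $C$, and so $C^\Lambda\prec1$ for every $C$.

Choose an integer $M_0$ with $q^{M_0}\le\tau\rho_L^{r+1}$ for large $n$. Choose $\phi\in C_c^\infty(B(0,1))$ equal to one on $B(0,1/2)$, with all moments of order less than $M_0$ equal to zero. Define
$$\phi_j^l(x)=\phi\big((x-Z_j^l)/\rho_l\big),\qquad\chi_l=1-\prod_j(1-\phi_j^l).$$
Each $\chi_l$ equals one in a neighbourhood of every $U_j$. At any point, at most $\Lambda$ factors of the product are nontrivial.

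**Step 2: a contraction estimate.** Let $1\le l\le L$, and let $t>0$ be deterministic. Let $u$ be $\mathcal G_{l-1}$-measurable and supported in a fixed ball, with $\|\partial^\nu u\|_\infty\prec t\rho_l^{-|\nu|}$ for every $\nu$. We claim that every wave $T$ of order $s\ge0$ satisfies
$$\|T*(\chi_lu)\|_\infty\prec\tau t\rho_l^{-s}. \tag{A2}$$

Condition on $\mathcal G_{l-1}$. Taylor expansion of the density of $\xi_j^l$, together with the moment conditions on $\phi$, gives
$$\|\partial^\nu E(\phi_j^l|\mathcal G_{l-1})\|_\infty\le C_\nu q^{M_0}\rho_l^{-|\nu|}.$$
By conditional independence, $E(\chi_l|\mathcal G_{l-1})=1-\prod_j\{1-E(\phi_j^l|\mathcal G_{l-1})\}$. It therefore obeys the same bounds up to a factor $C^\Lambda$.

For $v$ supported in a fixed ball, Fourier inversion gives
$$\|T*v\|_\infty\le C\max_{|\nu|\le s+r+1}\|\partial^\nu v\|_\infty. \tag{A3}$$
So the conditional mean of $T*(\chi_lu)$ is $\prec tq^{M_0}\rho_l^{-s-r-1}\le\tau t\rho_l^{-s}$.

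Changing one $\xi_j^l$ changes $\chi_lu$ by the difference of two functions of the form $u\phi_j^l\prod_{i\ne j}(1-\phi_i^l)$. Each is supported in a ball of radius $\rho_l$ whose centre is within $\delta$ of $Z_j^0$. By Lemma A.1(i), the value $T*(\chi_lu)(x)$ changes by at most
$$b_j=t'\rho_l^{(r-1)/2-s}\big(1+\big||x-Z_j^0|-a\big|/\delta\big)^{-1},$$
where $t'\prec t$ is $\mathcal G_{l-1}$-measurable.

Only points $Z_j^0$ in a fixed ball matter, and within that ball a spherical shell of thickness $\delta$ contains at most $C\Lambda\delta^{1-r}$ of them. Since $r\ge2$,
$$\sum_jb_j^2\prec t^2\rho_l^{-2s}(\rho_l/\delta)^{r-1}\le\tau^2t^2\rho_l^{-2s}.$$
The bounded differences inequality proves the bound (A2) at each fixed $x$. By (A3), the gradient of $T*(\chi_lu)$ is $\prec t\rho_l^{-s-r-2}$. A union bound over a grid of polynomial size therefore proves (A2).

**Step 3: the starting function.** The operator $Q(\partial)$ maps homogeneous polynomials of degree $D+1$ onto linear forms, because its adjoint, multiplication by $Q$, is injective. Choose such a polynomial $V$ with $Q(\partial)V=\langle e,x\rangle$. Its coefficients can be kept bounded as $P$ ranges over the compact set.

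With overwhelming probability $2\Lambda\rho<\delta$. In that case each component of $\bigcup_jB(Z_j^0,\rho)$ consists of at most $\Lambda$ balls. In each component $G$ that meets the closed unit ball, choose a point $y_G$ and set
$$u_0(x)=\chi_0(x)V(x-y_G),\qquad x\in G.$$
Set $u_0=0$ elsewhere, and set $u_0\equiv0$ on the exceptional event.

Then $u_0$ is smooth and $\mathcal G_0$-measurable, and $\|\partial^\nu u_0\|_\infty\prec\rho^{D+1-|\nu|}$ for every $\nu$. With overwhelming probability, $\nabla Q(\partial)u_0(X_i)=s_ie$ with $s_i$ as in (c).

**Step 4: the corrections.** Define
$$\Phi_1=S_+*(\chi_1u_0),\qquad u_1=K*\Phi_1,$$
$$\Phi_l=-S*(\chi_lu_{l-1}),\qquad u_l=-W*(\chi_lu_{l-1})\qquad(2\le l\le L).$$
Let $\Phi=\sum_{l=1}^L\Phi_l$. Each $u_l$ is $\mathcal G_l$-measurable, and all supports lie in a fixed ball.

Put $t_l=\tau^lq^{-1}\rho^D$. Lemma A.1(ii), (A2) and induction on $l$ give, for every $\nu$ and $1\le l\le L$,
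$$\|\partial^\nu u_l\|_\infty\prec t_l\rho_l^{-|\nu|},\qquad\|\partial^\nu\Phi_l\|_\infty\prec t_l\rho_l^{-\beta-|\nu|}.$$
By the choice of $\tau$,
$$t_l\rho_l^{-s}\le q^l\rho^{D-s}\qquad\text{for }s\le D+\beta. \tag{A4}$$
This proves (a).

Next, telescoping gives
$$K*\Phi=\sum_{l=2}^L(1-\chi_l)u_{l-1}+u_L.$$
The sum vanishes near each $X_i$. Hence $K*\psi(X_i)=Q(\partial)u_L(X_i)$, and (b) follows from (A4).

Finally,
$$K_+*\Phi=\chi_1u_0+W_+*(\chi_1u_0)-\sum_{l=2}^L(K_+*S)*(\chi_lu_{l-1}).$$
Apply $\nabla Q(\partial)$ at $X_i$. The first term gives $s_ie$. By (A2) and (A4), the others contribute $\prec\sum_{l=1}^Lt_l\rho_l^{-D}\le Lq$. This proves (c). □

**Lemma A.3.** *For each $\epsilon>0$ there is $R$ with the following property. For each $z\in\mathcal J$, with probability $1-O(n^{-3})$, every fit $\hat g$ and every affine function $\ell$ satisfy, in the original units,*
$$|\nabla\ell|\le n^\epsilon\Big\{\theta_n^{-1}\operatorname{avg}|P(\partial)\hat g|+h^{-1}\big(\operatorname{avg}|\hat g-\ell|^2\big)^{1/2}\Big\}, \tag{A5}$$
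*where the averages are over $B(z,Rh)$. This is uniform in $z$ and $P$, as in Lemma A.2.*

*Proof of Lemma A.3.* Use bandwidth units centred at $z$. After subtracting a constant from $\hat g$ and $\ell$, we have $\ell(x)=\langle v,x\rangle$. Put $E=\hat g-\ell$.

Apply Lemma A.2 to each of the $r$ coordinate vectors, and use the one for which $|\langle v,e\rangle|$ is largest. Put $R=R_1+3$. Norms of $\hat g$, $P(\partial)\hat g$ and $E$ are taken over $B(0,R)$. Only the $O(k)$ points with $|X_i|\le R_1+1$ contribute to the identity
$$\int\psi f_n\ell=\int\psi f_n\hat g-\int\psi f_nE. \tag{A6}$$
We estimate its three terms in turn. All random factors below are independent of the choice of $\hat g$ and $\ell$.

*The left side.* Since $\nabla K_+(x)=-2(m+1)xK(x)$,
$$\int\psi f_n\ell=\frac1k\sum_i\Big\{\ell(X_i)\,K*\psi(X_i)+\frac{\langle v,\nabla K_+*\psi(X_i)\rangle}{2(m+1)}\Big\}.$$
By (b) and (c), its modulus is at least $c|v|$ with overwhelming probability, for a constant $c>0$.

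*The first term on the right.* We need a crude bound on the coefficients $c_i$ of $\hat g$. Let $B_i$ be the ball of radius $n^{-5}$ about $X_i+(1,0,\dots,0)$. With probability $1-O(n^{-3})$, no $B_i$ meets the unit sphere about another design point.

On $B_i$, the function $kf_n\hat g$ is then $c_iK(\cdot-X_i)$ plus a polynomial of degree at most $2m$. The first summand vanishes on a half of $B_i$, and the $L^1$ norm of the polynomial on that half controls its $L^1$ norm on $B_i$. It follows that
$$|c_i|\le Cn^{C_0}\|\hat g\|_1\quad\text{for }|X_i|\le R_1+1,\qquad C_0=5(m+r)+1.$$
Choose $L$ so that $q^Ln^{C_0}\le q$. Then (b) gives
$$\Big|\int\psi f_n\hat g\Big|=\Big|\frac1k\sum_ic_i\,K*\psi(X_i)\Big|\prec q\,(|v|+\|E\|_2).$$

*The last term.* Let $\mu$ put mass $1/k$ at each contributing point, so that $f_n=K*\mu$ on the support of $\Phi$. For $\lambda\ge1/\delta$, smoothing $\mu$ at scale $1/\lambda$ gives a function with bounded $L^1$ norm and with supremum $\prec(\lambda\delta)^r$. Plancherel's theorem therefore gives, simultaneously for these $\lambda$,
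$$\int_{|\omega|\le\lambda}|\mathcal F\mu|^2\prec(\lambda\delta)^r.$$
Split $K*\mu=f_1+f_2$ by a smooth frequency cutoff at $1/\rho$, with $f_1$ the low-frequency part. Since $|\mathcal FK|\le C(1+|\omega|)^{-\beta}$, $2\beta>r$ and $(\delta/\rho)^{r/2}=\tau^{-r}$, we have
$$\|f_2\|_2\prec\tau^{-r}\rho^\beta,\qquad\|\partial^\nu f_1\|_2\prec\tau^{-r}\rho^{\beta-|\nu|}\quad(|\nu|\ge M).$$
Also $\|\partial^\nu f_1\|_\infty\prec\rho^{-|\nu|}$ for all $\nu$. By (a), $|\int\psi f_2E|\prec\tau^{-r}\|E\|_2$.

For $f_1$, integration by parts and Leibniz's rule give, in the sense of distributions,
$$\int\psi f_1E=\pm\sum_{\nu}\frac1{\nu!}\int\Phi\,\partial^\nu f_1\;Q^{(\nu)}(\partial)E.$$
If $|\nu|<M$, then $Q^{(\nu)}$ is divisible by $P$, because $Q=P^M$. Move the quotient back onto $\Phi\,\partial^\nu f_1$. The resulting factor carries $D-d$ derivatives in total, so its supremum is $\prec\rho^{d-\beta}$. It multiplies $P(\partial)E$, which equals $P(\partial)\hat g$ because $d\ge2$.

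If $|\nu|\ge M$, move all of $Q^{(\nu)}(\partial)$ back. Each resulting product carries $D$ derivatives, at least $M$ of them on $f_1$. Its $L^2$ norm is therefore $\prec\tau^{-r}$.

Insert these bounds in (A6) and absorb the term $q|v|$. With probability $1-O(n^{-3})$ we obtain
$$|v|\le n^\eta\big\{\tau^{-2(\beta-d)}k^\alpha\|P(\partial)\hat g\|_1+\tau^{-r}\|E\|_2\big\}.$$
Choosing $\eta$ small and returning to the original units gives (A5). □

There are $O(n)$ points in $\mathcal J\cap h\mathbb Z^r$, so (A5) holds at all of them with probability $1-O(n^{-2})$. We work on this event from now on.

**Lemma A.4.** *Let $\mathcal J_3\Subset\mathcal J_2\Subset\mathcal J_1\subset\mathcal J$ be fixed boxes. Every fit that is axially constrained of order $d$ satisfies*
$$\sup_{\mathcal J_2}\big(|\hat g|+|\nabla\hat g|\big)+\sum_j\int_{\mathcal J_2}\big(|\partial_j^2\hat g|+|\partial_j^d\hat g|\big)\le C\|\hat g\|_{L^1(\mathcal J_1)}. \tag{A7}$$
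*Moreover, for each $\epsilon>0$, with probability $1-O(n^{-2})$, all such fits satisfy, for each $j$,*
$$\inf_{a\in\mathbb R}\|\hat g-a\|_{L^1(\mathcal J_3)}\le Cn^\epsilon\big\{\theta_n^{-1}\|\partial_j^d\hat g\|_{L^1(\mathcal J_2)}+h^{1/3}\|\hat g\|_{L^1(\mathcal J_1)}\big\}. \tag{A8}$$

*Proof of Lemma A.4.* Suppose $u^{(d)}$ has one sign on an interval. Testing against a cutoff bounds the $L^1$ norm of $u^{(d)}$ on a smaller interval by $C\|u\|_1$. The $W^{d,1}$ and $C^{d-1}$ norms there obey the same bound. Applying this in each coordinate in turn bounds $\sup|\hat g|$ on an intermediate box. One further application along coordinate lines gives (A7).

If $\ell$ is affine, then $\hat g-\ell$ is also axially constrained. The same argument, rescaled, bounds its supremum on $B(z,Rh)$ by a constant times its mean modulus on $z+[-2Rh,2Rh]^r$.

Let $G$ be the convolution of $\hat g$ with a product of even smooth densities of width $h^{2/3}$, and put $A_1=\|\hat g\|_{L^1(\mathcal J_1)}$. By (A7), on a fixed neighbourhood of $\mathcal J_3$,
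$$\|\hat g-G\|_1\le Ch^{4/3}A_1,\qquad\|\nabla^2G\|_\infty\le Ch^{-2/3}A_1.$$
Apply (A5) with $P(\partial)=\partial_j^d$ and with $\ell$ the tangent plane of $G$ at $z$. On the cube about $z$ we have $|G-\ell|\le Ch^{4/3}A_1$ and $|\nabla G-\nabla\ell|\le Ch^{1/3}A_1$. Multiply by $h^r$ and sum over the lattice cells that meet $\mathcal J_3$. This bounds $\|\nabla G\|_{L^1(\mathcal J_3)}$ by the right side of (A8). Poincaré's inequality completes the proof. □

*Proof of Theorem 2.1.* Below, $\epsilon'>0$ can be taken arbitrarily small.

(i) Let $O$ be the given ball, and choose a ball $O'\Subset O$ on which $|\nabla g|\ge c>0$. Let $\zeta\in C_c^\infty(O)$ be nonnegative and equal to one near the closure of $O'$. Then
$$\int\zeta|P(\partial)\hat g|=\int\{P(-\partial)\zeta\}(\hat g-g)\le C\|\hat g-g\|. \tag{A9}$$
Apply (A5) at the lattice points of $O'$, with $\ell$ the tangent plane of $g$, and average. The Cauchy–Schwarz inequality gives
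$$c\le Cn^{\epsilon'}\big\{(\theta_n^{-1}+h^{-1})\|\hat g-g\|+h\big\}. \tag{A10}$$
This proves (i).

(ii) Take $\mathcal J_1\subset O$, with $g$ not constant on $\mathcal J_3$. We may assume $\|\hat g-g\|\le n^{-\epsilon}$. The left side of (A8), used with $\epsilon'$, is then bounded away from zero, and the last term on its right side tends to zero. As in (A9), $\|\partial_j^d\hat g\|_{L^1(\mathcal J_2)}\le C\|\hat g-g\|$. This proves (ii).

(iii) Euler's identities give $x'\nabla g=g>0$ and $x'\nabla^2g\,x=0$. Take $O'$ and $\zeta$ as in (i), for any ball $O\subset\mathcal J$. At the lattice point $z$, use $P_z(\partial)=\langle z,\partial\rangle^2$. These polynomials lie in a compact set that excludes zero. For concave $\hat g$ and almost every $x\in B(z,Rh)$,
$$|P_z(\partial)\hat g(x)|\le2|x'\nabla^2\hat g(x)x|+2R^2h^2|\Delta\hat g(x)|.$$
Both $x'\nabla^2\hat g\,x$ and $\Delta\hat g$ are nonpositive. Integration by parts against $\zeta$ therefore bounds the integral of the right side near $O'$ by $C(\|\hat g-g\|+h^2)$. Thus (A10) holds with the additional term $h^2/\theta_n$ in the braces. This term is of the order of a negative power of $n$, which proves (iii). □

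*Proof of Theorem 2.2.* Apply (A7) and (A8) to $\hat g-a$, which is also an axially constrained fit. Since $\theta_n$ grows like a power of $n$, there is $c>0$, not depending on the boxes, such that for large $n$
$$\inf_a\|\hat g-a\|_{L^1(\mathcal J_3)}\le n^{-c}\inf_a\|\hat g-a\|_{L^1(\mathcal J_1)}. \tag{A11}$$
Iterate this more than $A/c$ times along nested boxes between $\mathcal J$ and $\mathcal J'$. A final use of (A7) converts the $L^1$ bound into (3). □

## Appendix B. Weights that Attain the Bound

We first approximate a random kernel sum by translates of $K$, and then deduce Theorem 2.3. We use bandwidth units. The condition $r\ge2(m-d)+1$ says that $\alpha\le1$.

**Lemma B.1.** *Under the conditions of Theorem 2.3, let $H$ be a monomial times $K$, and let $a$ be smooth with compact support in the interior of $\mathcal I$. Let*
$$F=k^{-1}\sum_i a(hX_i)H(\cdot-X_i),$$
*where the sum is over a fixed half of the sample. Then some linear combination $\tilde F$ of $K(\cdot-X_1),\dots,K(\cdot-X_n)$ satisfies*
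$$\|F-\tilde F\|_{W^{d,\infty}(\mathcal J/h)}\prec k^{-\alpha}.$$

*Proof of Lemma B.1.* **Step 1: regularized deconvolution.** Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and $t(\omega)=k^{-\alpha}\langle\omega\rangle^{-d}$. Define $H_1$ and $H_2$ by
$$\mathcal FH_1=\frac{\mathcal FK\,\mathcal FH}{(\mathcal FK)^2+t^2},\qquad H_2=H-K*H_1.$$
Both $\mathcal FK$ and $\mathcal FH$ are $O(\langle\omega\rangle^{-\beta})$. The set $\mathcal Z$ of positive zeros of $J_\kappa$ is uniformly separated, and the zeros are simple. With the Bessel asymptotics this gives
$$|\mathcal FK(\omega)|\ge c\langle\omega\rangle^{-\beta}\min\{1,\operatorname{dist}(|\omega|,\mathcal Z)\}.$$
Integrating over shells of unit width, and using $1/2<\alpha\le1$, we obtain
$$I:=\int\frac{\langle\omega\rangle^{-2\beta}\,d\omega}{(\mathcal FK)^2+t^2}\le C\sum_{j\ge1}j^{r-1}\min\{(j\delta)^{-r\alpha},(j\delta)^{-2r\alpha}\}\le Ck\log k.$$
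Plancherel's theorem and Fourier inversion now give, for $|\nu|\le d$,
$$\|H_1\|_2^2+\|H_1\|_\infty\le CI,\qquad\|\partial^\nu H_2\|_2^2\le Ck^{-2\alpha}I,$$
$$\|\partial^\nu H_2\|_\infty\le C+C\int\langle\omega\rangle^{-r\alpha}\min\{1,(\delta\langle\omega\rangle)^{-2r\alpha}\}\,d\omega\le Ck^{1-\alpha}\log k.$$

Define $v$ like $F$, with $H_1$ in place of $H$. Then $F-K*v$ is the same sum with $H_2$. By Bernstein's inequality, at each point the deviations of $v$ and $\partial^\nu(F-K*v)$ from their means are $\prec1$ and $\prec k^{-\alpha}$ respectively.

The means are bounded multiples of the convolutions of $H_1$ and $\partial^\nu H_2$ with $(af)(h\,\cdot)$. The Fourier transform of the last function has bounded $L^1$ norm, and has mass $O(h^A)$ outside any fixed neighbourhood of zero, for all $A$. Near zero, $|\mathcal FH_1|\le C$ and $|\mathcal FH_2|\le Ck^{-2\alpha}$. Elsewhere, $\mathcal FH_1$ and $\mathcal F\partial^\nu H_2$ are $O(k^\alpha)$. The means therefore obey the same bounds, and
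$$|v|\prec1,\qquad|\partial^\nu(F-K*v)|\prec k^{-\alpha}. \tag{B1}$$

**Step 2: quadrature.** Cover a neighbourhood of $\mathcal J/h$ of width 2 by a grid of cubes of side $\sigma=\delta\log n$, and set $v=0$ outside these cubes. This does not change $K*v$ on $\mathcal J/h$.

Since $k\sigma^r\ge\log^2n$, with overwhelming probability the half-sample defining $F$ has points in every cube that are close, after rescaling, to a fixed unisolvent set for polynomials of degree $2m$. Interpolation at these points defines a piecewise polynomial operator $\Pi$, uniformly bounded in the supremum norm on each cube.

Write $K_x=K(x-\cdot)$. Let $\sum'$ run over the other half of the sample, of size $n'$, and put
$$\tilde F(x)=\int v\,\Pi K_x+\frac n{n'k}{\sum_i}'\,\frac{v(X_i)}{f(hX_i)}\,(K_x-\Pi K_x)(X_i).$$
This is a linear combination of the $K(x-X_i)$, with coefficients $\prec1/k$. Given the first half of the sample, its mean is $K*v(x)$.

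For $|\nu|\le d$, the function $\partial_x^\nu(K_x-\Pi K_x)$ vanishes on cubes that miss the unit sphere about $x$. On the remaining cubes, of total volume $O(\sigma)$, it is $O(\sigma^{m-d})$. Bernstein's inequality gives
$$|\partial^\nu(\tilde F-K*v)(x)|\prec k^{-1/2}\sigma^{m-d+1/2}+k^{-1}\prec k^{-\alpha}. \tag{B2}$$

The bounds (B1) and (B2) are uniform in $x$, by a union bound over a grid of polynomial size. Indeed, the functions involved are Hölder continuous with constants polynomial in $n$, except when $|\nu|=m$. In that case they also have jumps of size $\prec1/k\le k^{-\alpha}$ across the unit spheres about the design points, and a ball of radius $1/n$ meets $\prec1$ of these spheres. □

*Proof of Theorem 2.3.* Multiply $g$ by a cutoff that equals one near $\mathcal J$ and is supported in the interior of $\mathcal I$. Put $g_h=g(h\,\cdot)$. Taylor expansion of $g_h$ about $X_i$ expresses
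$$g_hf_n-k^{-1}\sum_ig_h(X_i)K(\cdot-X_i)$$
as a finite sum of terms $h^jF$, with $j\ge1$ and $F$ as in Lemma B.1, plus a remainder. If the expansion is long enough, the remainder is $\prec hk^{-\alpha}$ in $W^{d,\infty}$.

Replace each $F$ by $\tilde F$ and divide by $f_n$. In the original units, this gives a fit $\hat g_1$ with
$$\|\hat g_1-g\|_{W^{d,\infty}(\mathcal J)}\prec h^{1-d}k^{-\alpha}=\theta_n.$$
Construct $\hat g_0$ from $g_0$ in the same way. With overwhelming probability, $\hat g_1+n^{\epsilon/2}\theta_n\hat g_0$ satisfies all the constraints and lies within $n^\epsilon\theta_n$ of $g$.

Its weights are $p_i=c_i/(nY_i)$. With overwhelming probability some design point lies farther than $h$ from $\mathcal J$. Changing its weight restores $\sum_ip_i=1$ without altering the fit on $\mathcal J$. □

## Appendix C. Product Kernels

*Proof of Theorem 2.4.* Use bandwidth units, and put $\sigma=c_0/k$ for a small constant $c_0$. Call $X_{i1}\pm1$ the *knots* of $i$. Call $i$ *isolated* if its knots are more than $2\sigma$ from those of every $j\ne i$ with $|X_j-X_i|_\infty\le3$.

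Partition space into cubes of side $1/2$, and condition on which cube contains each observation. With overwhelming probability the counts near $\mathcal J/h$ are $\asymp k$. Each point there is then isolated with conditional probability at least $1/2$, if $c_0$ is small. The number of isolated points in a cube depends on $O(k)$ observations, and changes by $O(1)$ when one of them moves. By the bounded differences inequality, with overwhelming probability each such cube contains at least $ck$ isolated points.

Fix $x=(t,x')\in\mathcal J/h$, and restrict $\hat g$ and its denominator $kf_n$ to the line through $x$ in the first coordinate direction. Let $i$ be isolated and in the same cube as $x$. Let $t_0$ be one of its knots, put $I=[t_0-\sigma,t_0+\sigma]$, and let $\ell$ be a one-sided tangent to $\hat g$ at $t_0$.

On each half of $I$, the function $kf_n(\hat g-\ell)$ is a polynomial of degree at most $2m+1$. The jump of its $m$th derivative at $t_0$ has modulus at least $c|c_i-\hat g(t_0)|$. Its supremum on $I$ is at most $Ck\sigma|\hat g''|(I)$, where $|\hat g''|$ is the total variation measure. Markov's inequality for polynomials gives
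$$|c_i-\hat g(t_0)|\le Ck^m|\hat g''|(I).$$
Using both knots eliminates $c_i$ and bounds $|\hat g(X_{i1}+1)-\hat g(X_{i1}-1)|$. This increment differs from $2\hat g'(t)$ by at most $2|\hat g''|([t-2,t+2])$.

The intervals belonging to distinct isolated points of the cube are disjoint. Averaging over these points therefore gives
$$|\hat g'(t)|\le Ck^{m-1}|\hat g''|([t-2,t+2]).$$
Integrate over $x$, repeat for each coordinate, and return to the original units:
$$\|\nabla\hat g\|_{L^1(\mathcal J_3)}\le Chk^{m-1}\sum_j|\partial_j^2\hat g|(\mathcal J_2).$$
The deterministic bound (A7) remains valid, with total variations in place of integrals. Together with Poincaré's inequality it yields (A11), since $hk^{m-1}$ is of the order of a negative power of $n$. The iteration in the proof of Theorem 2.2 now gives (3). □
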